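# A Short Regret Analysis of Contextual Bandits for Stream-Based Active Learning

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the contextual bandit model of Song and Xu, a learner pays for each reward it observes, and the price depends on a confidence interval that it sends with the query. Their main theorem bounds the regret of an algorithm called CB-AL. We give a short proof based on one observation: up to the discretization error, the reward lost in a time slot is at most the width of the interval sent in that slot. One deterministic estimate for the widths then controls both the lost reward and the query cost. The result is a regret of $O(T^{\frac{d+1}{d+2}}\sqrt{\ln T})$, where $d$ is the total dimension of the context and arm spaces. The original theorem is stated without a logarithm, although its proof ends with a factor $\ln T$. We show that the statement without a logarithm is false and that our bound is the exact worst-case order for CB-AL. We also show that a different selection rule removes the logarithm whenever the price is superlinear in the width, and that for a linear price no algorithm can remove it in general.

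## I. INTRODUCTION

Contextual bandits [1][2] describe a learner that repeatedly sees a context, selects an arm and collects a random reward. In stream-based active learning, the reward stays hidden unless an annotator is paid to reveal it. Song and Xu [3], following Song [4], let the price decrease with the quality of the prior information that the learner supplies. They proposed the CB-AL algorithm to show that the regret exponent of the cost-free problem is then still attainable.

Their main theorem needs a correction. Let $d$ be the sum of the dimensions of the context and arm spaces. Theorem 1 of [3] states a regret of $O(T^{\frac{d+1}{d+2}})$, but its proof arrives at $O(T^{\frac{d+1}{d+2}}\ln T)$; see [3, eq. (27)] and likewise [4, eq. (20)]. The logarithm cannot be dropped altogether. In this paper we prove the bound $O(T^{\frac{d+1}{d+2}}\sqrt{\ln T})$ for the unchanged algorithm and all cost parameters (Theorem 1), together with a matching lower bound for that algorithm (Theorem 2). Theorem 1 thus improves on what [3] proves, and it is the strongest true form of what [3] states.

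The only earlier proofs that we know are those in [3][4]. They divide the regret into four parts and classify the arm clusters by their reward gaps. They then bound the number of selections of each suboptimal cluster, bound the round in which exploration stops, and evaluate the query cost in several cases. Our proof needs none of these steps. Lemma 1 bounds the loss in a slot by the width of the interval sent to the annotator, and Lemma 2 sums powers of these widths. The only outside result used is the Hoeffding–Azuma inequality.

Bounding a loss by a confidence width is a standard device in cost-free bandits [5, Ch. 1][6], and CB-AL is a form of successive elimination [7] on bins [8]. What we add is that this width is also the quantity being priced, so that the query cost and the stopping rule need no analysis of their own.

We also ask whether another algorithm attains the rate printed in [3]. One does if the price is superlinear in the width (Theorem 3). For a linear price, the rate is unattainable already with two arms (Theorem 4). In cost-free problems, rates without logarithms are known from [9][10]. The selection rule in Theorem 3 uses a known bonus, inversely proportional to the sample count [11][12][13]; see [14] for its history and further guarantees. Its analysis borrows the quasi-optimism idea of [13] and the random shortfall of the best arm's index from [15, Ch. 9].

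Sections II and III recall the model and the algorithm. Section IV proves the main theorem and its sharpness. Section V, on which Section IV does not depend, treats other algorithms, and Section VI concludes.

## II. PROBLEM FORMULATION

### A. System Model

The context space $\mathcal X$ and the arm space $\mathcal K$ have covering dimensions $d_X$ and $d_K$. Thus, for each $\rho\in(0,1]$, they can be partitioned into at most $C_X\rho^{-d_X}$ and $C_K\rho^{-d_K}$ sets of diameter at most $2\rho$. We write $d=d_X+d_K$.

In slot $t$, the learner sees $x_t\in\mathcal X$ and chooses an arm $k_t\in\mathcal K$ and a query decision $q_t\in\{0,1\}$. A reward $r_t\in[0,1]$ is then drawn from an unknown distribution that depends only on $(x_t,k_t)$ and has mean $\mu(x_t,k_t)$. The context process is arbitrary but exogenous. We condition on it and treat the contexts as fixed.

The learner sees $r_t$ only if $q_t=1$. A query carries prior information $(a_t,b_t,\delta_t)$, which asserts that $\mu(x_t,k_t)\in[a_t,b_t]$ with confidence $1-\delta_t$. Its cost is

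$$c_t=c\big[(b_t-a_t)^{\beta_1}+\eta\,\delta_t^{\beta_2}\big],\tag{1}$$

where $c,\eta>0$ and $\beta_1,\beta_2\ge1$.

### B. Learning Regret

The benchmark selects an arm $k_t^*$ maximizing $\mu(x_t,\cdot)$ and never queries. With the loss $g_t=\mu(x_t,k_t^*)-\mu(x_t,k_t)\in[0,1]$, the regret is

$$R(T)=\mathbb E\sum_{t=1}^T(g_t+c_tq_t).\tag{2}$$

**Assumption 1.** *For all $x,x'\in\mathcal X$ and $k,k'\in\mathcal K$,*

$$|\mu(x,k)-\mu(x',k')|\le L_X\|x-x'\|+L_K\|k-k'\|.$$

Implied constants may depend on the fixed parameters of the model and the algorithm. They do not depend on time, on the contexts or on the reward distributions.

## III. THE ALGORITHM

This section restates CB-AL, with the parameter values chosen in [3].

### A. Useful Notions

**Epochs and Parameters**. Epoch $i=0,1,\dots$ consists of the $T_i=2^i$ slots $2^i\le t<2^{i+1}$. Let $\alpha=1/(d+2)$ and $\gamma=(d_K+1)\alpha$, and fix $L>4L_X+4L_K$. In epoch $i$, put

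$$\rho=T_i^{-\alpha},\qquad \epsilon=L\rho,\qquad h=2(L_X+L_K)\rho,\qquad \ell=\ln(2T_i^{1+\gamma}).$$

Note that $h<\epsilon$.

**Clusters and Cells**. Each epoch uses partitions as in Section II-A, into context clusters $\mathcal X_1,\dots,\mathcal X_M$ and arm clusters $\mathcal K_1,\dots,\mathcal K_N$. We call $\mathcal X_m\times\mathcal K_n$ the cell $(m,n)$. On each cell, $\mu$ varies by at most $h$. The values of $\alpha$ and $\gamma$ give

$$MN\le C_XC_K\,T_i\rho^2,\qquad NT_i^{-\gamma}\le C_K\rho.\tag{3}$$

**Sample Mean Reward**. The average of the first $s$ rewards observed in cell $(m,n)$ during the epoch is $\bar r_{m,n}(s)$.

**Control Functions**. With $D(s)=\sqrt{\ell/(2s)}$, let

$$D_1(s)=\epsilon+2D(s)+h,\qquad D_2(s)=2\epsilon-2D(s)-h.$$

**Prior Information**. The first query in a cell carries $(0,1,0)$. For $s\ge2$, the $s$-th query in cell $(m,n)$ carries

$$a_t,\,b_t=\bar r_{m,n}(s-1)\mp\big[h+2D(s-1)\big],\qquad \delta_t=T_i^{-1-\gamma}.\tag{4}$$

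### B. The Algorithm

CB-AL restarts in every epoch. Each context cluster $\mathcal X_m$ runs the following procedure on the slots with $x_t\in\mathcal X_m$. It starts in exploration, with all arm clusters active.

**Exploration**. In round $s=1,2,\dots$, each active arm cluster is selected once. Any one of its arms is played, and the reward is queried. When the round ends, the algorithm computes, for each active $n$,

$$\Delta_{m,n}(s)=\max_{n'\text{ active}}\bar r_{m,n'}(s)-\bar r_{m,n}(s).$$

Clusters with $\Delta_{m,n}(s)\ge D_1(s)$ are removed. If all remaining clusters have $\Delta_{m,n}(s)\le D_2(s)$, exploration stops.

**Exploitation**. For the rest of the epoch, any arm of any active cluster is played, and no query is sent.

## IV. REGRET ANALYSIS

Fix an epoch $i$. Sums over $t$ run over its slots, and $T_{i,m}$ counts its contexts in $\mathcal X_m$. We use two notions.

- **Width**. Let $w_t=b_t-a_t$ if $q_t=1$, and $w_t=0$ otherwise.
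- **Noise**. Let $Z_{m,n}(s)$ be the sum of $r_t-\mu(x_t,k_t)$ over the first $s$ queries in cell $(m,n)$, or over all of them if there are fewer than $s$.

Each query is decided before its reward is drawn. Hence $Z_{m,n}$ is a martingale whose increments lie, conditionally on the past, in intervals of length one. For such a martingale, the Hoeffding–Azuma inequality [16] states that

$$\Pr\{|Z_{m,n}(s)|>su\}\le2e^{-2su^2}\qquad(u>0).\tag{5}$$

**Lemma 1.** *With probability at least $1-C_K\rho$, every slot of the epoch satisfies $g_t\le w_t+3\epsilon$.*

*Proof.* Apply (5) with $u=D(s)$ to the $NT_i$ triples $(m,n,s)$ with $s\le T_{i,m}$. Outside an event of probability at most $NT_i^{-\gamma}\le C_K\rho$, every sample mean formed in the epoch satisfies

$$|\bar r_{m,n}(s)-\mu(x,k)|\le D(s)+h\quad\text{for all }(x,k)\in\mathcal X_m\times\mathcal K_n.\tag{6}$$

Assume (6), and let $x_t\in\mathcal X_m$, $k_t\in\mathcal K_n$ and $k_t^*\in\mathcal K_{n^*}$. The cluster $n^*$ is never removed, because (6) at $x=x_t$ gives $\Delta_{m,n^*}(s)\le2D(s)+2h<D_1(s)$ in every round.

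If slot $t$ lies in the first round, then $g_t\le1=w_t$. Otherwise, let $s$ be the last round that $\mathcal X_m$ completed before $t$. Both $n$ and $n^*$ survived it, so (6) gives

$$g_t\le\Delta_{m,n}(s)+2D(s)+2h.$$

In exploration, $\Delta_{m,n}(s)<D_1(s)$ and $w_t=4D(s)+2h$, so $g_t\le w_t+\epsilon+h$. In exploitation, $\Delta_{m,n}(s)\le D_2(s)$, so $g_t\le2\epsilon+h$. $\square$

**Lemma 2.** *For any sequence of queries carrying the prior information of Section III-A, we have $\sum_tw_t=O(T_i\rho\sqrt\ell)$, and $\sum_tw_t^\beta=O(T_i\rho)$ for each fixed $\beta>1$.*

*Proof.* The $s$-th query in a cell has width at most

$$2h+4\sqrt{\ell/s}=O\big(\sqrt\ell\,\max\{\rho,s^{-1/2}\}\big).$$

Let $\beta\ge1$ and $p=\min\{\beta,3/2\}$. The maximum above is at most one, and each $s$ occurs at most $MN$ times. Hence

$$\sum_tw_t^\beta\le O(\ell^{\beta/2})\Big(T_i\rho^p+MN\sum_{s\le\rho^{-2}}s^{-p/2}\Big)=O(\ell^{\beta/2}T_i\rho^p),$$

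by (3) and because the inner sum is at most $4\rho^{p-2}$. For $\beta=1$ this is the first claim. For $\beta>1$, the factor $\ell^{\beta/2}\rho^{p-1}$ is bounded in $i$, which gives the second. $\square$

The main theorem follows by addition.

**Theorem 1.** *For all $\beta_1,\beta_2\ge1$ and $T\ge2$, the regret of CB-AL satisfies*

$$R(T)=O\Big(T^{\frac{d_X+d_K+1}{d_X+d_K+2}}\sqrt{\ln T}\Big).$$

*Proof.* We have $g_t\le1$ and $\delta_t^{\beta_2}\le1/T_i$. By Lemmas 1 and 2, the regret of epoch $i$ is therefore at most

$$(C_K\rho+3\epsilon)T_i+\mathbb E\sum_t\big(w_t+cw_t^{\beta_1}\big)+c\eta=O\big(T_i^{1-\alpha}\sqrt\ell\big).$$

The terms of (2) are nonnegative, so $R(T)$ is at most the sum of these bounds over $i\le\log_2T$. In this range $\ell=O(\ln T)$, and the geometric sum of the $T_i^{1-\alpha}$ is $O(T^{1-\alpha})$. $\square$

The next result shows that no better bound holds for CB-AL.

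**Theorem 2.** *Let $\mathcal X=[0,1]^{d_X}$ and $\mathcal K=[0,1]^{d_K}$ carry the maximum norm, with $d_K\ge1$ and $L_K>0$. For all cost parameters, the worst-case regret of CB-AL is $\Omega(T^{1-\alpha}\sqrt{\ln T})$. If $\beta_1=1$, this holds on a single instance that does not depend on $T$.*

*Proof.* In every epoch, let the contexts visit the context clusters cyclically. Consider the last epoch completed by time $T$, so that $T_i>T/4$. Comparing volumes gives $MN\ge(2\rho)^{-d}$, and hence $T_i/(MN)\le S:=2^d\rho^{-2}$. Put $\theta=D(S)=\Theta(\rho\sqrt\ell)$. It suffices to show that this epoch has regret $\Omega(\theta T_i)$. For large $T$ we have $\epsilon<\theta\le\min\{1,L_K\}$ and $\rho\le1/8$.

Suppose that all rewards lie in $[0,\theta]$. For $s\le S$ we have $D_1(s)>\theta$ and $D_2(s)<0$, so round $s$ ends with no removal and no stopping. Before any slot, its context cluster has received fewer than $T_i/M\le NS$ contexts. Thus every slot is an exploration slot, with all $N$ clusters active and with $w_t\ge\theta$.

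If $\beta_1=1$, let all rewards be zero. The queries of the epoch then cost at least $c\theta T_i$.

For general $\beta_1$, let the reward of arm $k$ be exactly $\theta k^{(1)}$, where $k^{(1)}$ is its first coordinate. At least $\frac14(2\rho)^{-d_K}=\Omega(N)$ arm clusters meet the slab $\{k^{(1)}\le1/4\}$. Every arm in these clusters has $k^{(1)}\le1/2$ and so loses at least $\theta/2$. Each complete round therefore loses $\Omega(\theta N)$. All but at most $MN=o(T_i)$ slots lie in complete rounds, so the total loss is $\Omega(\theta T_i)$. $\square$

## V. REMOVING THE LOGARITHM

To compare algorithms, we must exclude those that lower the price by sending false intervals. We call an algorithm *valid* if, on every instance and in every slot,

$$\Pr\{q_t=1,\ \mu(x_t,k_t)\notin[a_t,b_t]\}\le\mathbb E[q_t\delta_t].$$

Consider the following variant of CB-AL. It keeps the epochs, partitions and prior information, and it queries in every slot. When $x_t\in\mathcal X_m$, it selects the lowest-numbered arm cluster not yet sampled for $\mathcal X_m$, if there is one. Otherwise it selects a cluster $n$ that maximizes the index

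$$\bar r_{m,n}(s_n)+\frac1{\rho s_n},\tag{7}$$

where $s_n$ is the current number of samples in cell $(m,n)$.

**Theorem 3.** *The variant is valid. If $\beta_1>1$, its regret is $O\big(T^{\frac{d_X+d_K+1}{d_X+d_K+2}}\big)$.*

*Proof.* Fix an epoch and a context cluster $\mathcal X_m$. Its first $N$ queries send $[0,1]$ and cannot miss. A later query misses only if $|Z_{m,n}(s)|>2sD(s)$ for some $n,s\le T_i$. By (5), this has probability at most $2T_i^2e^{-4\ell}\le T_i^{-1-\gamma}$. Hence the variant is valid.

Let $v$ be the supremum of $\mu$ on $\mathcal X_m\times\mathcal K$, and choose a cell $(m,n^*)$ on which $\mu\ge v-h$. The index of this cell never falls below $v-h-\xi$, where

$$\xi=\max\Big\{0,\ \sup_{s\ge1}\frac{-Z_{m,n^*}(s)-1/\rho}{s}\Big\}.$$

For $u>0$, the process $\exp(-8uZ_{m,n^*}(s)-8u^2s)$ is a supermartingale by Hoeffding's lemma [16]. If $\xi>u$, it exceeds $e^{8u/\rho}$ at some time. A nonnegative supermartingale started at one ever exceeds $y$ with probability at most $1/y$ (Ville's inequality [15, Ch. 3]). Hence $\Pr\{\xi>u\}\le e^{-8u/\rho}$, and $\mathbb E\xi\le\rho/8$.

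Suppose that cell $(m,n)$ ends the epoch with $Q$ samples of total reward $Y$. If $Q\ge2$, its index was at least $v-h-\xi$ when it was last selected, so $Y+1/\rho\ge(Q-1)(v-h-\xi)$. Consequently

$$Qv-Y\le Q(h+\xi)+1+1/\rho,$$

which also holds trivially for $Q\le1$. Since $\mu(x_t,k_t^*)\le v$ for $x_t\in\mathcal X_m$, taking expectations and summing over all cells gives

$$\mathbb E\sum_tg_t\le T_i(h+\rho/8)+MN(1+1/\rho)=O(T_i\rho).$$

For $\beta_1>1$, Lemma 2 bounds the query cost by $O(T_i\rho)$ as well. Summing over epochs finishes the proof. $\square$

The case $\beta_1=1$ cannot be added to Theorem 3, whichever algorithm is used. The proof is a change of measure of the usual kind [15, Chs. 14–15].

**Theorem 4.** *Let $\beta_1=1$. Consider one context and two arms with Bernoulli rewards, so that $d=0$. No valid algorithm has regret $O(\sqrt T)$ uniformly over the two means.*

*Proof.* Suppose that $R(T)\le A\sqrt T$ on all instances, and let $T$ be large. By (1), $\mathbb E\sum_{t\le T}w_t\le A\sqrt T/c$. By validity and Jensen's inequality, the expected fraction of slots with a query whose interval misses is at most $(A/(c\eta\sqrt T))^{1/\beta_2}=o(1)$.

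Let $P_{u,v}$ and $\mathbb E_{u,v}$ refer to the means $\frac12+u/\sqrt T$ and $\frac12+v/\sqrt T$. Under $P_{0,0}$, some arm, say the first, receives an expected share of at most $1/2$ of the slots. Under $P_{4A,0}$, the regret bound forces its share to be at least $3/4$. By Pinsker's inequality, the relative entropy of the observed history under $P_{0,0}$ with respect to $P_{4A,0}$ is at least $1/8$. Only queries contribute to it, and each contributes at most $-\frac12\ln(1-64A^2/T)\le64A^2/T$. Therefore

$$\mathbb E_{0,0}\sum_{t\le T}q_t\ge\kappa T,\qquad\kappa=1/(512A^2).$$

Put $B=4A/(c\kappa)$. In expectation, at most $\kappa T/4$ queries have $w_t\ge B/\sqrt T$. A shorter interval that contains $\frac12$ excludes $\frac12+B/\sqrt T$. Let $G$ be the fraction of slots with a query whose interval excludes the latter point. Then $\mathbb E_{0,0}G\ge\kappa/2$, whereas $\mathbb E_{B,B}G=o(1)$.

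Under $P_{0,0}$ and under $P_{B,B}$, the rewards are i.i.d. whichever arms are played. Their likelihood ratio $\Lambda=dP_{0,0}/dP_{B,B}$ thus satisfies $\mathbb E_{B,B}\Lambda^2=(1-4B^2/T)^{-T}=O(1)$. Since $G^2\le G$, the Cauchy–Schwarz inequality gives

$$\kappa^2/4\le(\mathbb E_{B,B}\Lambda G)^2\le\mathbb E_{B,B}\Lambda^2\cdot\mathbb E_{B,B}G=o(1),$$

a contradiction. $\square$

## VI. CONCLUSIONS

The interval that CB-AL sends to the annotator determines the price of a query and also bounds the reward lost in that slot. This reduces the regret analysis to one union bound and one sum, and it yields the exact worst-case order $T^{\frac{d+1}{d+2}}\sqrt{\ln T}$. The rate without a logarithm fails for CB-AL, but a simple variant attains it when $\beta_1>1$. When $\beta_1=1$, no valid algorithm attains it for $d=0$. We have not determined the best rate over all valid algorithms for $\beta_1=1$, and Theorem 4 makes no claim about positive dimensions.
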